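# An Approximation Scheme for Joint Replenishment with Linear Holding Costs and Concave Submodular Setup Costs on a Fixed Number of Families

Claude

*Autonomous unpublished manuscript*

**Abstract** In the joint replenishment problem, known demands for several item types must be met on time over a finite horizon, and item types that are ordered together share a setup cost. Constant factor approximation algorithms are known for several submodular setup costs. These include a ratio of five in the cardinality case, and a ratio of $8k+1$ when the cost has diminishing returns in the total weights ordered from $k$ disjoint families of item types.

We study these problems with arbitrary time-varying demands and linear holding costs, where each item type has its own time-invariant rate. We give a deterministic polynomial-time approximation scheme for the cardinality case. More generally, for every fixed $k$, the scheme handles any nondecreasing, concave, submodular function of the $k$ family weights that is given by its linear pieces. This includes tree setup costs with a fixed number of internal nodes. When the number of families is unrestricted, we show that the tree case with linear holding costs is APX-hard, even on trees with three levels.

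**Keywords** Inventory Management · Approximation Scheme · Submodular Function · Joint Replenishment Problem

## 1 Introduction

The lot-sizing model of Wagner and Whitin (1958) balances the cost of placing orders against the cost of carrying stock when demand is known but changes over time. The *joint replenishment problem (JRP)* is its extension to many item types that share the cost of an order. Cheung et al. (2016) proposed to model this sharing by a monotone submodular function, and studied three special cases. They solved the *laminar* case exactly, and gave approximation ratios of three for the *tree* case and five for the *cardinality* case.

These results allow any monotone holding costs. At that level of generality holding costs can express hard time windows, and the JRP is APX-hard even with additive setup costs. The standard inventory model, however, charges a fixed rate per unit per period. We ask which setup costs allow solutions arbitrarily close to optimal under these *linear* holding costs, with no restriction on the demands. That is, we look for a *polynomial-time approximation scheme (PTAS)*.

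In the *cardinality JRP*, the setup cost is a concave function of the number of item types ordered. We give a PTAS for this problem with linear holding costs. The main obstacle is that the price an item type pays to join an order depends on the solution, and can range over many orders of magnitude. We divide the prices into bands and decompose the cost of a solution by band. We then estimate the cost of each band from a summary of the past that has $O(\log T)$ bits, where $T$ is the number of periods. The errors sum to a small fraction of the optimal cost, however many bands there are.

In the *$k$-family JRP*, the item types have weights and are divided into $k$ families. The setup cost is a nondecreasing, concave, submodular, piecewise linear function of the $k$ total weights. For example, each family may have a supplier with its own economies of scale, while all families share a carrier. Our main result, Theorem 1, is a PTAS for every fixed $k$, again with linear holding costs. Here an order may be cheap for one family and expensive for another. We use submodularity to arrange the possible orders in a list along which all prices are nearly sorted, and then apply dynamic programming over time intervals.

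In the *tree JRP*, the item types are the leaves of a rooted tree, and an order pays for every node on the paths from its leaves to the root. Theorem 1 covers trees with a fixed number of internal nodes. Theorem 2 shows that some such restriction is needed: with linear holding costs, the problem is APX-hard on trees that consist of a root, family nodes, and leaves.

### 1.1 Literature Review

The additive JRP is strongly NP-hard, even with linear holding costs (Arkin et al. (1989)). It is APX-hard with time windows (Nonner and Souza (2009)). Ratios of 2, 1.8, and 1.791 for general holding costs were obtained by Levi et al. (2006), Levi et al. (2008), and Bienkowski et al. (2014). Federgruen and Tzur (1994) find near-optimal solutions by partitioning the horizon, under uniform bounds on the data. For stationary demand, approximation schemes appear in Nonner and Sviridenko (2013) and Segev (2025).

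For general submodular setup costs on $N$ item types, Bosman and Olver (2020) obtained a ratio of $O(\log\log\min\{N,T\})$, building on Nagarajan and Shi (2016). The tree case has a $(2+\varepsilon)$-approximation (see Bienkowski et al. (2020)). Chen et al. (2022) gave a constant-competitive algorithm for an online weighted cardinality problem. The results closest to ours are the 5-approximation of Cheung et al. (2016) and the $(8k+1)$-approximation of Levi et al. (2026) for $k$ families. Both allow more general holding costs than we do, and the latter does not need joint concavity.

We use several known ideas. Treating a concave cost as a choice among fixed-charge costs is standard (see Magnanti and Stratila (2012)). Our bands use the shifting technique of Hochbaum and Maass (1985). Ordering at both neighbors of a period is the two-sided push of Levi et al. (2008). The interval recursion follows the laminar dynamic program of Cheung et al. (2016), combined with finite automata as in Bar-Hillel et al. (1961). Viewing distant points coarsely is familiar from geometric schemes such as that of Arora et al. (1998), and compressing monotone value functions is familiar from Halman et al. (2009).

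Section 2 defines the model and reformulates it. Section 3 gives the approximation scheme, Section 4 proves hardness for trees, and Section 5 concludes.

## 2 The $k$-Family JRP

### 2.1 Model

The input lists a demand $d_{it}\ge0$ for each item type $i\in\mathcal N$ and each period $t\in\{0,\dots,T-1\}$. Item type $i$ has a holding rate $h_i>0$, and we call $a_{it}=h_id_{it}$ its *load* in period $t$. A positive demand must be served by an order that contains $i$ in some period $s\le t$, at a holding cost of $a_{it}(t-s)$. Ordering a set $S$ in one period costs $K(S)$, with $K(\emptyset)=0$. We write OPT for the least total cost.

The item types are partitioned into families $\mathcal N_1,\dots,\mathcal N_k$ and have weights $w_i>0$. For nonempty $S$,
$$K(S)=\Phi\big(w(S\cap\mathcal N_1),\dots,w(S\cap\mathcal N_k)\big).$$
Here $\Phi(u)$ is the minimum of a given list of affine functions $\sigma+p\cdot u$ with $\sigma\ge0$ and $p\ge0$. We assume that $\Phi$ is submodular, in the sense that $\Phi(u+x\mathbf e_f)-\Phi(u)$ is nonincreasing in $u\in\mathbb R^k_+$ for every $x\ge0$ and every unit vector $\mathbf e_f$.

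The cardinality JRP is the case $k=1$ with unit weights, and the additive JRP is the case $k=1$ with one affine function. For a tree with positive node costs $K_j$, group the leaves by their parent, let $w_i=K_i$, and take
$$\Phi(u)=\sum_fu_f+\sum_{j\text{ internal}}K_j\min\Big\{1,\sum_{f\text{ below }j}u_f/\min_iw_i\Big\}.$$
With $k$ internal nodes, this is a minimum of at most $2^k$ affine functions.

Fix $\varepsilon$ so that $1/\varepsilon$ is an integer of at least 1000. Scale the data to be integral, and add $\varepsilon/(Tw(\mathcal N))$ to every slope. This raises the cost of any solution by at most $\varepsilon$. It is harmless, because either $\mathrm{OPT}\ge1$ or every solution of cost below one is optimal. After scaling again, we may assume that all data are integers and all slopes are positive.

We append empty periods so that $T\ge2$ is a power of two. We also allow a free order of all item types at the dummy time $z_0=-2TK(\mathcal N)-1$. No solution of cost at most $2\,\mathrm{OPT}$ serves a demand from it.

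### 2.2 Order Types

We first replace $\Phi$ by a list of fixed-charge costs whose slopes are nearly sorted.

**Lemma 1** *For fixed $k$ and $\varepsilon$, one can compute in polynomial time a list of types $(\sigma_\tau,p_\tau)$, $\tau=1,\dots,H$, with every $p_{\tau f}$ a power of $1+\varepsilon$, such that:*

*(a) $K(S)\le\sigma_\tau+\sum_fp_{\tau f}\,w(S\cap\mathcal N_f)$ for all $S$ and $\tau$;*

*(b) for every nonempty $S$, the right side is at most $(1+8\varepsilon)K(S)$ for some $\tau$;*

*(c) $p_\tau\le p_{\tau'}$ coordinatewise whenever $\tau'\ge\tau+\Delta$, where $\Delta$ depends only on $k$ and $\varepsilon$.*

*Proof* Let $g_f(x)=\Phi(x\mathbf e_f)$. For $u\le u'$, raising one coordinate at a time gives
$$\Phi(u')-\Phi(u)\le\sum_f\big(g_f(u'_f)-g_f(u_f)\big).\tag{1}$$

Consider each *level* $l=0,\dots,\lceil\log_2K(\mathcal N)\rceil$, and put $V=2^l$. For each $f$ and each $j=0,\dots,k/\varepsilon$, mark the largest $x\in[0,w(\mathcal N)]$ with $g_f(x)\le j\varepsilon V/k$, if there is one. For each vector $u'$ of marked values with $\Phi(u')\le2V$, select an affine function from the input that is tight at $u'$. Its constant term is at most $2V$.

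Suppose that $V/2<K(S)\le V$, and round the family weights of $S$ up to marked values $u'$. By (1), $\Phi(u')\le K(S)+\varepsilon V$. Hence some function selected at this level charges at most $K(S)+\varepsilon V$ for $S$.

Let $L=\lceil\log_2(k/\varepsilon)\rceil$. Turn each selected function of level $l$ into a type by adding $2\varepsilon V$ to its constant term. In addition, lower each slope to the least corresponding slope selected at a level of at most $l-L$, if that is smaller.

To verify (a), apply (1) with the smaller vector equal to zero in the lowered coordinates and unchanged in the others. Each lowered coordinate contributes at most $g_f(u_f)$. This is at most $2V/2^L\le2\varepsilon V/k$ plus the new slope times $u_f$.

Finally, round the slopes up to powers of $1+\varepsilon$. Then (b) holds with the factor $(1+6\varepsilon)(1+\varepsilon)\le1+8\varepsilon$. List the types by decreasing level. A type of level $l$ has no larger slopes than any type of level at most $l-L$, so (c) holds with $\Delta=L(k/\varepsilon+1)^k$. $\square$

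A *schedule* $Z$ consists of $z_0$ and a set of periods, each labeled with a type. For $i\in\mathcal N_f$, the *price* of an order of type $\tau$ is $w_ip_{\tau f}$. Let $c_i(Y)$ be the total price of a set $Y$ of orders, with $z_0$ free. Write $\lfloor t\rfloor_Y$ for the last element of $Y$ at or before $t$, and define
$$C_i(Z)=\min_{z_0\in Y\subseteq Z}\Big\{c_i(Y)+\sum_ta_{it}(t-\lfloor t\rfloor_Y)\Big\},\qquad F(Z)=\sigma(Z)+\sum_iC_i(Z),$$
where $\sigma(Z)$ is the sum of the constant terms of the orders.

By Lemma 1(b), $\min_ZF(Z)\le(1+8\varepsilon)\mathrm{OPT}$. By Lemma 1(a), any schedule $Z$ gives a solution of cost at most $F(Z)$, which we find by solving one lot-sizing problem per item type. It therefore suffices to approximately minimize $F$.

## 3 Cardinality and $k$-Family Joint Replenishment Problems

We construct an estimate of $F$ that can be minimized exactly. It uses the following constants, which depend only on $\varepsilon$:
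$$q=\varepsilon^{-2},\quad \kappa=(1+\varepsilon)^q\ge2,\quad \Lambda=\kappa/\varepsilon,\quad m=\lceil2\kappa/\varepsilon\rceil,$$
$$\rho=38\Lambda/\varepsilon,\quad M=2m\rho^{3m},\quad \gamma=1/\lceil16q\kappa M/\varepsilon\rceil.$$
Let $\delta$ be the largest power of $1/2$ that is at most $\varepsilon/(16M)$. When discussing one item type, we drop the index $i$.

### 3.1 Price Bands

Fix an offset $\theta\in\{0,\dots,q-1\}$ and a family $f$. An order of type $\tau$ is in *band* $b$ if
$$\theta+bq\le\log_{1+\varepsilon}p_{\tau f}<\theta+(b+1)q.$$
For an item type $i$ of this family, the *base price* of band $b$ is $v_b=w_i(1+\varepsilon)^{\theta+bq}$. The prices in the band lie between $v_b$ and $v_{b+1}=\kappa v_b$. Let $v(Y)$ be the sum of the base prices of the orders in $Y\setminus\{z_0\}$, and let $Z^b$ consist of $z_0$ and the orders in bands up to $b$.

A *gap* of a set of orders is an interval $[z,z')$ between consecutive elements, with the last gap ending at $T$. For a gap $G=[z,z')$, let $U(G)=\sum_{t\in G}a_t(t-z)$. For a gap $J$ of $Z^{b-1}$, define the *regret*
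$$R_b(J)=\min_Y\Big\{c(Y)+\sum_{t\in J}a_t\big(\lfloor t\rfloor_{Z^b}-\lfloor t\rfloor_Y\big)\Big\},$$
where $Y\subseteq Z^b\cap J$ contains the left endpoint of $J$ free of charge. Finally, let
$$B(Z)=\sum_{\text{gaps }G\text{ of }Z}U(G)+\sum_b\ \sum_{\text{gaps }J\text{ of }Z^{b-1}}R_b(J).$$

**Lemma 2** *If $Y$ attains $C(Z)$, then $C(Z)\le B(Z)\le C(Z)+4v(Y)$.*

*Proof* Fix $t$ and write $z^b=\lfloor t\rfloor_{Z^b}$. A solution of the regret problem of band $b$ serves $t$ from some $y^b\in[z^{b-1},z^b]$, at a charge of $z^b-y^b$ per unit of load.

For the first inequality, take the union of the paid orders in optimal solutions of all the regret problems. If $b$ is the last band with $y^b>z^{b-1}$, then $y^b$ is a paid order. The charges of the bands from $b$ on, together with the charge in $U$, add up to $t-y^b$. If there is no such band, all the charges add up to $t-z_0$.

For the second inequality, form $Y^+$ from $Y$ as follows. For each $y\in Y\setminus\{z_0\}$ and each $b$ below the band of $y$, add the left and right neighbors of $y$ in $Z^b$, where they exist. Each costs at most $v_{b+1}$, so the total is at most $4v(Y)$.

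The set $Y^+$ is closed under this operation. Indeed, suppose that $y'$ was added for $y$ and that $b$ is below the band of $y'$. Then $Z^b$ has no point between $y$ and $y'$, inclusive, so they have the same neighbors in $Z^b$.

In each regret problem, use the available orders of $Y^+$. Let $y=\lfloor t\rfloor_{Y^+}$, and regard $z_0$ as lying below all bands. A band $b$ above that of $y$ charges at most $z^b-z^{b-1}$. The band $b$ of $y$ charges at most $z^b-y$. For a lower band $b$, closure implies that the right neighbor of $y$ in $Z^b$, if any, is after $t$. Then $z^b$ is the left neighbor and belongs to $Y^+$, so the charge is zero. Including $U$, the charges total at most $t-y$. $\square$

### 3.2 Algorithm

Fix a family, a band $b$, and a gap $J$ of $Z^{b-1}$. We estimate the regret $R=R_b(J)$ in three steps. In these steps and in Lemmas 4 to 7, we write $Z$ for $Z^b\cap J$. We also measure the loads and costs of each item type in units of its base price, so that all prices lie in $[1,\kappa]$.

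A gap $G$ of $Z$ within $J$ is *heavy* for an item type if $U(G)\ge\Lambda$, and *light* otherwise. Let $\beta$ be the number of heavy gaps.

**Step 1: cutting $J$ into pieces.** Let $r_0$ be the left endpoint of $J$. Solve the single-item lot-sizing problem on $J$ with a free order at $r_0$ and a setup cost of one in every later period. Let $r_1<\dots<r_n$ be the resulting *reference orders*, and let $r_{n+1}$ be the right endpoint of $J$. These depend on $J$ but not on the orders inside it.

*Cycle* $j$ is the interval $[r_j,r_{j+1})$. It has length $\ell_j$ and total load $Q_j$. For a real number $x$ in cycle $j$, let $A(x)$ be the load in $[x,r_{j+1})$. Since neither adding nor deleting a reference order helps,
$$A(x)(x-r_j)\le1,\qquad\text{and}\qquad Q_j\ell_{j-1}\ge1\ \text{ for } j\ge1.\tag{2}$$

A cycle $[r,r+\ell)$ with load $Q$ is *long* if $Q\ell>\rho^3$. In a long cycle, mark the points
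$$s=r+\rho/Q\ <\ s'=r+\rho^2/Q\ <\ s''=r+\ell/\rho.$$
We call $[r,s]$ its *head* and $(s',s'']$ its *middle*. By (2), the head has load at least $Q/2$.

If $n=0$, treat all of $J$ as a middle. Otherwise, remove the middles from the real interval $J$, and cut what remains just before $r_m,r_{2m},\dots$. The resulting intervals with positive load are the *pieces*. There are at most $4n$ pieces, and each meets at most $m$ cycles.

The *origin* $o$ of a piece or middle is the start of the cycle in which it begins. The last period of a piece is denoted by $e$. Any period lies in $(o,e]$ for at most two pieces.

Within a piece or middle, write $\pi(t)=\max\{o,\lfloor t\rfloor_Z\}$. The regret of a piece $I$ is
$$R(I)=\min_Y\Big\{c(Y)+\sum_{t\in I}a_t\big(\pi(t)-\lfloor t\rfloor_Y\big)\Big\},$$
where $Y$ consists of a free order at $o$ and a subset of $Z\cap(o,e]$. The regret of a middle is $\sum_ta_t(\pi(t)-o)$, summed over its periods. Let $D$ be the total regret of all pieces and middles.

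**Step 2: replacing orders by slots.** Consider the dyadic intervals $P$ of $\{0,\dots,T-1\}$. Put $\lambda(P)=\min P-|P|$ if $|P|>1$, and $\lambda(\{e\})=e+1$. If $P$ has parent $P'$, its *zone* is the set of periods in $[\lambda(P'),\lambda(P))$. Divide this zone into at most $2/\delta$ consecutive *cells* of length $\max\{1,\delta|P|\}$.

The zones of the dyadic intervals containing $e$ partition $\{0,\dots,e\}$, with the zones of larger intervals further to the left. Each of their cells $W$ satisfies
$$z-\min W\le\delta(e-z)\qquad\text{for all }z\in W.\tag{3}$$

Go through these cells from left to right. In each cell $W$, go through the $q$ prices of the band in decreasing order. If $W$ contains an order of $Z\setminus\{r_0\}$ with at most that price, create a *slot* with that price. Its *threshold* is the first such order. The thresholds $t_1,t_2,\dots$ are nondecreasing.

For a piece $I$ that ends at $e$, slot $j$ in cell $W$ has *position* $x_j=\max\{o,\min W\}$. We add a free slot 0 with position $o$ and threshold $-\infty$. Each period $t\in I$ *belongs* to the last slot whose threshold is at most $t$.

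In the *slot problem*, we choose a set of slots that includes slot 0 and pay their prices. A period $t$ that belongs to slot $j$ then pays $a_t(x_j-x_{j'})$, where $j'$ is the last chosen slot with $j'\le j$. Let $\tilde R(I)$ be the optimal value.

**Step 3: rounding the thresholds.** We round the thresholds from left to right, jointly for all item types of the family. Consider slot $j$ in a cell $W$ of the zone of $P$, and suppose that the earlier thresholds have been rounded to $\hat t_1,\dots,\hat t_{j-1}$. These earlier slots are the same for all $e\in P$. Put $u_0=\max\{\min W,\hat t_{j-1}\}$ and $u_1=\max W$, where $\hat t_0=-\infty$.

For a piece $I$ that ends in $P$, let $V_j(u)$ be the value of its slot problem with only the slots $0,\dots,j-1$ and only the periods before $u$. Also define
$$\psi_j(u)=\min\Big\{2\Lambda,\ (x_j-x_{j-1})\sum_{t\in I,\ u_0\le t<u}a_t\Big\}.$$
Both functions are nondecreasing. Let $\Theta(u)$ be the sum of $V_j(u)+\psi_j(u)$ over all pieces that end in $P$, each multiplied by the base price of its item type. The *code* of a period $u\in[u_0,u_1]$ is
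$$\left\lfloor\frac{\Theta(u)-\Theta(u_0)}{\gamma\,(\Theta(u_1)-\Theta(u_0))}\right\rfloor\in\{0,\dots,1/\gamma\},$$
or zero if the denominator vanishes. We let $\hat t_j$ be the first period in $[u_0,u_1]$ with the same code as $t_j$. Thus $\hat t_{j-1}\le\hat t_j\le t_j$.

Let $\hat R(I)$ be the value of the slot problem with all thresholds rounded. Let $\hat D$ be $D$ with each $R(I)$ replaced by $\hat R(I)$.

We now return to the whole schedule $Z$. The estimate $\hat F_\theta(Z)$ is obtained from $\sigma(Z)+\sum_iB_i(Z)$ by replacing each regret $R_b(J)$ with
$$v_b\big(\hat D+4\varepsilon n+10\kappa\beta\big).\tag{4}$$
We do this only for bands that contain a type, since the other bands have zero regret. Algorithm 1 summarizes the scheme.

**Algorithm 1:** Approximation scheme for the $k$-family JRP

1. Compute the types of Lemma 1.
2. For each offset $\theta$, find a schedule that minimizes $\hat F_\theta$, using Section 3.3.
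3. Among these schedules, keep the schedule $Z$ with the smallest estimate.
4. Order each item type $i$ in a set of periods that attains $C_i(Z)$.

### 3.3 Dynamic Programming Formulation

**Lemma 3** *For fixed $k$ and $\varepsilon$, a schedule that minimizes $\hat F_\theta$ can be found in polynomial time.*

*Proof* For each family and each band $b$ that contains a type, we build a *tracker*. This is an automaton with costs that reads a schedule from left to right and adds up the terms (4) for that family and band. It ignores orders in bands above $b$. We call orders in bands below $b$ *resets*, and we count $z_0$ and $T$ as resets.

After a reset, the tracker guesses the period of the next reset. This determines $J$ and all the pieces. Say that a dyadic interval $P$ with parent $P'$ is *alive* in period $t$ if $\lambda(P')\le t\le\max P$. The state of the tracker records:

- the interval $J$ and the last order of $Z^b$;
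- for each alive $P$, each cell in its zone, and each price, either the code of the slot or the fact that no such slot exists so far.

At most four intervals of each size are alive. Hence the number of states per period is $O(T^3)\,(1/\gamma+2)^{(8q/\delta)\log_2T}$, which is polynomial in $T$.

When $P$ is alive, so are its ancestors below the root. The rounded thresholds can therefore be recovered from the codes, from left to right. This lets the tracker compute the codes of any slots created by a new order. It pays for $\hat R(I)$ in the last period of $I$. It pays for middles and heavy gaps as each gap closes, and for the term $4\varepsilon n$ when it guesses $J$.

Just before the guessed end of $J$, the tracker pays its remaining charges and enters a unique state. That state can read only a reset, and no other state can read one. A reset is free and again leads to a unique state. Thus every schedule has exactly one complete run, and this run has the required cost.

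For a tracker of band $b$, let $\alpha$ be the first type in a band of at least $b$, and let $\omega$ be the last type in a band of at most $b$. Then $\alpha\le\omega$, types before $\alpha$ are resets, and types after $\omega$ are ignored. Let $\mathcal A_\tau$ be the set of trackers with $\alpha\le\tau\le\omega$.

We claim that $|\mathcal A_\tau|\le k(2\Delta+1)$. Suppose that three bands $b'<b<b''$ of one family occur in $\mathcal A_\tau$, and let $\tau^\circ$ be a type in band $b$. Some type at or before $\tau$ is more expensive than $\tau^\circ$, and some type at or after $\tau$ is cheaper. Lemma 1(c) then gives $|\tau^\circ-\tau|<\Delta$. So there are at most $2\Delta-1$ such bands $b$ per family, which proves the claim.

Now suppose that $z<z'$ are consecutive among $z_0$, $T$, and the orders with types before $\tau$. Let $\xi$ and $\xi'$ give the states, just after $z$ and just before $z'$, of the trackers with $\alpha<\tau\le\omega$. Trackers with $\alpha\ge\tau$ are reset at both ends, so their states there are known.

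Let $\Psi(\tau,z,z',\xi,\xi')$ be the least cost of filling $(z,z')$ with orders of types $\tau,\dots,H$, consistently with these states. The cost includes the constant terms of these orders, the terms $U_i(G)$ of the resulting gaps, and the charges between $z$ and $z'$ of all trackers with $\omega\ge\tau$. The base case is $\Psi(H+1,z,z')=\sum_iU_i([z,z'))$, and the minimum of $\hat F_\theta$ is $\Psi(1,z_0,T)$.

To compute $\Psi(\tau,\cdot)$, we choose the orders of type $\tau$ by a shortest path computation. A node specifies a moment just before or just after an order, together with the states of the trackers in $\mathcal A_\tau$. There are two kinds of arcs.

- An arc that reads an order of type $\tau$ costs $\sigma_\tau$ plus the charges of these trackers.
- An arc from just after $y$ to just before $y'$ costs the corresponding value $\Psi(\tau+1,y,y',\cdot,\cdot)$. To this we add, for each tracker with $\omega=\tau$, the cost of a run without orders between its two states, or infinity if there is none.

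Since $|\mathcal A_\tau|$ is bounded by a constant, there are polynomially many subproblems, and each has a graph of polynomial size. $\square$

### 3.4 Analysis

Lemmas 4 to 7 bound the errors of the three steps, in the setting and units of Section 3.2. Lemma 8 then adds up these errors over the bands.

**Lemma 4** $|R-D|\le2\varepsilon n+6\kappa\beta$.

*Proof* If $n=0$, then by (2) each paid order saves at most one compared with serving its periods from $r_0$. Hence $R=D$. From now on, let $n\ge1$.

Given a solution $Y$ of a piece, define $\hat y(t)=\min\{\lfloor t\rfloor_Z,\lfloor t\rfloor_Y\}$. In a middle, use $Y=\{o\}$. In either case, period $t$ pays $a_t(\lfloor t\rfloor_Z-\hat y(t))$. We claim that an optimal solution of a piece $I$ satisfies
$$\sum_{t\in I,\ t\ge x}a_t\,(x-\hat y(t))^+\le3\Lambda\qquad\text{whenever $x$ lies in a light gap.}\tag{5}$$
For any $x\in Z$, the sum is either zero or the saving from adding $x$, so it is at most $\kappa$. Now let $x$ lie in a light gap $[z,z')$. The periods $t\ge z'$ contribute at most $\kappa$. For the others, $x-\hat y(t)\le(t-z)+(z-\hat y(t))$, so they contribute at most $\Lambda+\kappa$. This proves (5). The same proof applies to an optimal solution for $R$, with $I=J$.

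Let $X\subseteq Z\setminus\{r_0\}$ be the set of orders that are endpoints of heavy gaps. Then $|X|\le2\beta$.

*Upper bound on $D$.* Add $X$ to an optimal solution for $R$, call the result $Y$, and write $y(t)=\lfloor t\rfloor_Y$. Inequality (5) holds on $J$ with $y$ in place of $\hat y$. Drop the orders of $Y\setminus X$ that lie in $(s,s'']$ for some long cycle. Give each piece the remaining orders that lie in it, together with $X\cap(o,e]$. The orders of $X$ cost at most $2\kappa|X|$ in total.

The *loss* of period $t$ is $a_t(y(t)-\hat y(t))^+$. A positive loss means that $y(t)$ is after the origin of the piece or middle containing $t$, but is not used there. Hence $y(t)\in(r,s'']$ for a long cycle $[r,r+\ell)$, and either $t>s'$ or $y(t)>s$. If $t>s'$, then $\hat y(t)\ge r$. We fix the cycle and divide these periods into three groups.

(i) Suppose that $t\ge r+\ell$. Then $y(t)\notin X$, so $r+\ell$ lies in a light gap. By (5), these periods have total load at most $6\Lambda/\ell$. Each unit loses at most $\ell/\rho$, for a total of $6\Lambda/\rho$.

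(ii) Suppose that $t$ is in the cycle and $y(t)\le s$. Then $t>s'$, and by (2) the total loss is at most $A(s')(s-r)\le1/\rho$.

(iii) Suppose that $t$ is in the cycle and $y(t)\in(s,s'']$. For each such order $y$, moving its periods back to $r$ loses at most $A(y)(y-r)\le1$. This is paid for by dropping $y$, unless $y\in X$.

In group (iii), there is a further loss only if $\hat y(t)<r$. In that case $t$ lies in the same piece as the head, and $y(s)<r$. Moreover, $r$ lies in a light gap, since otherwise the piece would use the right endpoint of that gap, which is in $(r,t]$. Applying (5) to the head gives $r-y(s)\le6\Lambda/Q$.

Either $\hat y(t)\ge y(s)$, or the origin of the piece starts an earlier long cycle and $y(s)$ lies in the first $1/\rho$ fraction of that cycle. In both cases $r-\hat y(t)\le2(r-y(s))$. So the further loss is at most $A(s)\cdot12\Lambda/Q\le12\Lambda/\rho$.

There are at most $n+1\le2n$ long cycles, and therefore
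$$D\le R+38\Lambda n/\rho+(2\kappa+1)|X|\le R+\varepsilon n+6\kappa\beta.$$

*Upper bound on $R$.* Take optimal solutions of the pieces. Let $Y$ contain $r_0$, their paid orders, the set $X$, and the endpoints in $Z$ of the gaps that contain $r_m,r_{2m},\dots$. The additional orders cost at most $2\kappa\beta+2\kappa n/m$. Write $y(t)=\lfloor t\rfloor_Y$. The loss of $t$ is now $a_t(\hat y(t)-y(t))^+$, and we let $\mathcal L$ be the total loss.

A period $t$ with positive loss was served from its origin $r$, and $y(t)<\min\{r,\lfloor t\rfloor_Z\}$. This is impossible if $r=r_0$ or if the endpoints of the gap of $r$ were added. Hence $r$ lies in a light gap and starts a long cycle, $t>s'$, and $Y$ has no point in $[r,t]$. All such periods with origin $r$, and all periods in the head, are therefore served from the same order $y<r$.

The periods of this kind within the cycle have load at most $Q/\rho^2$. If there are any beyond the cycle, then $r+\ell$ lies in a light gap, since otherwise $X$ would meet $(r,r+\ell]$. By (5), their load is then at most $3\Lambda/\ell\le Q/\rho^2$. So the loss associated with $r$ is at most $2Q(r-y)/\rho^2$.

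On the other hand, applying (5) to the piece that contains the head gives
$$\tfrac12Q(r-y)\le3\Lambda+(\text{loss of the periods in the head}).$$
The heads are disjoint, so $\mathcal L\le(4/\rho^2)(6\Lambda n+\mathcal L)$. This gives $\mathcal L\le48\Lambda n/\rho^2\le\varepsilon n$. Thus $R\le D+2\varepsilon n+2\kappa\beta$. $\square$

The purpose of the cuts is to make each piece insensitive to small changes far from its last period. Let $r(t)$ be the start of the cycle that contains $t$. The *anchors* of a piece are the starts of the at most $m$ cycles that it meets.

**Lemma 5** *Every piece $I$ satisfies*
$$\sum_{t\in I}a_t(e-r(t))\le M,\qquad\sum_{t\in I\text{ in a light gap}}a_t(e-\pi(t))\le2M,\qquad R(I)\le2M.$$

*Proof* For each cycle $j$ that meets $I$, let $\ell'_j=\min\{r_{j+1},e\}-r_j$. If $r_j\in I$, then $Q_j\ell'_j\le\rho^3$, because either the cycle is not long or $I$ ends by $s'$. Otherwise $I$ begins at $s''$, and by (2) its load in this cycle is at most $\rho/\ell_j$. In both cases, the load of $I$ in cycle $j$ times $\ell'_j$ is at most $\rho^3$.

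For each cycle after the first, (2) gives $\ell'_j\le\rho^3/Q_j\le\rho^3\ell'_{j-1}$. Hence $e-r_j\le2\rho^{3(m-1)}\ell'_j$ for every anchor $r_j$. Summing over the cycles proves the first bound.

If $\pi(t)<r(t)$, then the gap of $t$ contains an anchor. So the second sum exceeds the first by at most $m\Lambda\le M$. For the third bound, use those endpoints of the gaps of the anchors that lie in $(o,e]$. They cost at most $2\kappa m\le M$, and each period then pays at most $a_t(t-r(t))$. $\square$

**Lemma 6** $\sum_I|\tilde R(I)-R(I)|\le\varepsilon n+2\kappa\beta$.

*Proof* Fix a piece $I$, and let $X_I$ be the set of left endpoints of heavy gaps that lie in $(o,e]$. For $z>o$ in a cell $W$, put $\phi(z)=\max\{o,\min W\}$, and put $\phi(o)=o$. By (3), $0\le z-\phi(z)\le\delta(e-z)$. Period $t$ belongs to a slot with position $\phi(\pi(t))$.

Take an optimal solution for $R(I)$ and add $X_I$. Replace each paid order by the slot with the same cell and price, whose threshold is no later than the order. A period $t$ that was served from $y$ now pays at most $\phi(\pi(t))-\phi(y)$ per unit. This is zero in a heavy gap, where $y=\pi(t)$. In a light gap it is at most $\pi(t)-y+\delta(e-y)$. By Lemma 5, the sum of $a_t(e-y)$ over the light gaps is at most $4M$. So $\tilde R(I)\le R(I)+4\delta M+\kappa|X_I|$.

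Conversely, take an optimal set of slots. Order at their thresholds that are after $o$, and at $X_I$. Periods in heavy gaps pay nothing. Any other period pays at most $\delta(e-\pi(t))$ more per unit than in the slot problem. So $R(I)\le\tilde R(I)+2\delta M+\kappa|X_I|$.

There are at most $4n$ pieces, $\sum_I|X_I|\le2\beta$, and $16\delta M\le\varepsilon$. $\square$

The next bound holds only after summing over the family.

**Lemma 7** *Let $v_{ib}$, $n_i$, and $\beta_i$ be the values of $v_b$, $n$, and $\beta$ for item type $i$. Summing over the item types of the family and their pieces,*
$$\sum_iv_{ib}\sum_I|\hat R(I)-\tilde R(I)|\le\sum_iv_{ib}(\varepsilon n_i+2\kappa\beta_i).$$

*Proof* Fix a piece and round its thresholds one at a time, from left to right.

*The effect of one rounding.* Regard threshold $j$ as a variable $u\in[\hat t_j,t_j]$. The best solution that chooses slot $j$ costs $V_j(u)$ plus a constant. The best solution that does not choose it costs a constant minus $(x_j-x_{j-1})\sum_{t\in I,\,u_0\le t<u}a_t$.

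Thus moving $u$ from $t_j$ to $\hat t_j$ lowers the optimal value by at most $V_j(t_j)-V_j(\hat t_j)$. If $\psi_j(t_j)<2\Lambda$, it raises the value by at most $\psi_j(t_j)-\psi_j(\hat t_j)$. In any case it raises the value by at most $\kappa$, because we can add slot $j$ before moving the threshold.

Suppose that $\psi_j(t_j)=2\Lambda$. Then $x_j>x_{j-1}$, so $j$ is the first slot of its cell and $x_j=u_0>o$. The periods in $[u_0,t_j)$ lie in the gap that ends at $t_j$, and they satisfy
$$x_j-x_{j-1}\le t-\pi(t)+\delta(e-\pi(t)).$$
If this gap were light, Lemma 5 would give $\psi_j(t_j)\le\Lambda+2\delta M<2\Lambda$. Hence $t_j\in(o,e]$ is the right endpoint of a heavy gap. This happens at most $2\beta$ times for each item type, which accounts for the term $2\kappa\beta$.

By the definition of the codes, $\Theta(t_j)-\Theta(\hat t_j)\le\gamma(\Theta(u_1)-\Theta(u_0))$ for every slot of every zone. Each item type has at most $4n$ pieces, and $16q\kappa M\gamma\le\varepsilon$. It therefore remains to show that every piece satisfies
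$$\sum_j\big(V_j(u_1)-V_j(u_0)\big)+\sum_j\psi_j(u_1)\le4q\kappa M,\tag{6}$$
where $u_0$ and $u_1$ are those of slot $j$.

*The first sum.* Let $V(u)$ be the value of the fully rounded slot problem restricted to the periods before $u$. This function is nondecreasing, and we claim that $V(e+1)\le2M$.

For each anchor $r$, choose the last slot with threshold at most $r$, the slot after it, and the first slot with position above $r$, where they exist. All slots with threshold above $r$ and position at most $r$ lie in the cell of $r$ and share one position. So a period $t$ with anchor $r$ pays nothing if its position is at most $r$, and pays at most $a_t(t-r)$ otherwise. The total is at most $3\kappa m+M\le2M$.

Next, each slot $j$ in a cell $W$ satisfies
$$V_j(u_1)-V_j(u_0)\le\kappa\,\big(V(\max W+1)-V(\min W)\big).$$
The left side is at most $\kappa$, since we can add slot $j-1$. If an optimal solution for $V(\max W+1)$ chooses a slot in $W$, then the difference on the right is at least one. Otherwise, the same solution shows that $V_j(u_1)\le V(\max W+1)$, while $V_j(u_0)\ge V(\min W)$. Each cell has at most $q$ slots, so the first sum in (6) is at most $2q\kappa M$.

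*The second sum.* Only the first slot $j$ of a cell $W$ contributes. Each anchor lies in at most two of the corresponding intervals $(x_{j-1},\max W]$. The intervals that contain an anchor therefore contribute at most $4\Lambda m\le M$. For any other interval, every $t\in I\cap W$ satisfies $x_j-x_{j-1}\le t-r(t)$. By Lemma 5, these intervals contribute at most $M$ in total. This proves (6). $\square$

We now return to the whole schedule and the original units. The following bounds do not depend on the number of bands.

**Lemma 8** *Fix an item type and a schedule $Z$, and let $Y$ attain $C(Z)$. Let $n_b$ and $\beta_b$ be the total numbers of reference orders and heavy gaps in band $b$, over all gaps $J$ of $Z^{b-1}$. Then*
$$\sum_bv_bn_b\le4C(Z)\qquad\text{and}\qquad\sum_b\kappa v_b\beta_b\le2v(Y)+2\varepsilon C(Z).$$

*Proof* Call a reference order $r_j$ of band $b$ *matched* if $Y$ meets $(r_{j-1},r_{j+1})$. An order of $Y$ in this interval lies in a band of at least $b$, and it matches at most two reference orders per band. So the matched orders contribute at most $4c(Y)$ to the first sum.

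Let $\nu_b$ be the number of unmatched reference orders of band $b$. For $x\ge0$, define
$$L(x)=\min_X\Big\{x|X|+\sum_ta_t(t-\lfloor t\rfloor_{Y\cup X})\Big\},$$
where $X$ ranges over all sets of periods. This function is nondecreasing and piecewise linear, and it lies between zero and the holding cost of $Y$.

If $x<v_b$, an optimal $X$ meets the interval of every unmatched $r_j$ of band $b$. Otherwise, by (2), adding $r_j$ would save at least $v_b$. Hence $L$ has slope at least $\nu_b/2$ on $(v_b/2,v_b)$. These ranges are disjoint, so $\sum_bv_b\nu_b$ is at most four times the holding cost of $Y$. This proves the first bound.

Now consider a heavy gap $G$ of $Z^b$. If $Y$ has an order in its interior, charge $\kappa v_b=v_{b+1}$ to that order, whose band is above $b$. These charges total at most $2v(Y)$.

Otherwise, the periods in $G$ pay at least $U(G)$ in holding costs under $Y$. Charge each of them the fraction $\kappa v_b/U(G)$ of its holding cost. Fix a period, and let $b^*$ be the last band in which it is charged. Its gaps shrink as $b$ grows, so each gap that charges it has $U(G)\ge\Lambda v_{b^*}$. Its fractions therefore total at most $2\kappa/\Lambda=2\varepsilon$. $\square$

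We can now prove the main theorem.

**Theorem 1** *For every fixed $k$, Algorithm 1 is a deterministic PTAS for the $k$-family JRP of Section 2.1, in which holding costs are linear and $\Phi$ is nondecreasing, concave, submodular, and given by its linear pieces.*

*Proof* By Lemmas 4, 6, and 7, replacing the regrets by $v_b\hat D$ changes their total by at most the sum of the allowances $v_b(4\varepsilon n+10\kappa\beta)$ in (4). Together with Lemma 2, this shows that $F(Z)\le\hat F_\theta(Z)$ for every schedule and every offset.

Let $Z^*$ minimize $F$, and let $Y_i$ attain $C_i(Z^*)$. By Lemma 8, the allowances of item type $i$ total at most $36\varepsilon C_i(Z^*)+20v(Y_i)$. Counting them twice and applying Lemma 2 gives
$$\hat F_\theta(Z^*)\le F(Z^*)+\sum_i\big(72\varepsilon C_i(Z^*)+44v(Y_i)\big).$$
Averaged over $\theta$, the ratio of the base price of an order to its price is
$$\frac1q\sum_{j=0}^{q-1}(1+\varepsilon)^{-j}\le2\varepsilon.$$
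So some offset has $\hat F_\theta(Z^*)\le(1+160\varepsilon)F(Z^*)$. The algorithm therefore returns a solution of cost at most
$$(1+160\varepsilon)(1+8\varepsilon)\,\mathrm{OPT}\le(1+170\varepsilon)\,\mathrm{OPT}.$$
In particular, this solution does not use the dummy order. The running time is polynomial by Lemmas 1 and 3. $\square$

**Corollary 1** *With linear holding costs, the cardinality JRP has a PTAS. So does the tree JRP on trees with any fixed number of internal nodes.*

## 4 Tree Joint Replenishment Problem

We now let the number of families grow. We reduce from minimum vertex cover in cubic graphs, which is APX-hard (Alimonti and Kann (2000)).

Take a cubic graph on the vertices $1,\dots,n$, with $n$ large. Let $L=n^8$ and $t_u=2L+un^4$ for each vertex $u$. The horizon is $0,\dots,t_n$, and all holding rates equal one. The root has setup cost 4. An order of the root in period $t_u-1$ will mean that $u$ is in the cover.

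One child of the root has a single leaf, and both of these nodes cost $n^{-3}$. This leaf has demand $n^2$ in each of the periods $0,L,2L,t_1,\dots,t_n$.

For each of the $3n$ ordered pairs $(u,u')$ of adjacent vertices, the root has a further child of cost 6. This family node has the following three leaves.

| Leaf | Setup cost | Demands |
|---|---|---|
| selector | $n^{-3}$ | $n^2$ at $0$; $4/L$ at $L$; $4/L$ at $2L$ |
| tail | 3 | $n^{-2}/L$ at $L$; $1/L$ at $t_u-1$; $n^{-2}$ at $t_u$ |
| head | 3 | $n^{-2}/L$ at $2L$; $1/L$ at $t_{u'}-1$; $n^{-2}$ at $t_{u'}$ |

Multiplying all costs and demands by $n^{10}$ makes them polynomially bounded integers. For a vertex set $S$, let $\mathrm{unc}(S)$ be the number of edges with no endpoint in $S$.

**Lemma 9** *Every vertex set $S$ gives a solution of cost at most*
$$127n+12+|S|+2\,\mathrm{unc}(S)+O(1/n).$$
*Conversely, from any solution of cost $c<n^2$ one can compute a set $S$ with $127n+12+|S|+2\,\mathrm{unc}(S)\le c$.*

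*Proof* We begin with the converse. By postponing and merging orders, we may assume that orders occur only in periods where some demand is positive. Since $c<n^2$, the root is ordered in the periods $0,L,2L,t_1,\dots,t_n$, and each selector is ordered in period 0. For the same reason, each tail is ordered at $t_u-1$ or $t_u$, and each head at $t_{u'}-1$ or $t_{u'}$.

Let $S$ be the set of vertices $u$ for which the root is ordered at $t_u-1$. Put $x_u=0$ for $u\in S$, and $x_u=1$ otherwise. The root costs $4(n+3)+4|S|$.

Consider the family of $(u,u')$. Its node pays at least 18 for orders outside $\{L,2L\}$. Its tail and head each need an earlier order for their first demand, so together they pay at least 12 in setup costs. We bound the costs beyond this 30 according to the family's orders in $\{L,2L\}$.

- If it orders in neither period, the selector pays 12 in holding costs.
- If it orders in both periods, the family node pays 12.
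- If it orders only at $L$, the node and the selector pay 10. If $x_u=1$, the tail either orders a third time or holds its second demand for at least $L$ periods. The same applies to the head. The cost is at least $10+x_u+x_{u'}$.
- If it orders only at $2L$, the node and the selector again pay 10. The first order of the tail is now in period 0, so the cost is at least $10+2x_u$.

Hence the family costs at least
$$40+\min\{2,\ x_u+x_{u'},\ 2x_u\}=40+x_u+x_ux_{u'}.$$
Summing over the $3n$ pairs gives $120n+3(n-|S|)+2\,\mathrm{unc}(S)$. Adding the cost of the root proves the converse.

Now let $S$ be given, and order the root as above. The family of $(u,u')$ and its selector order in period 0. They also order at $2L$ if $u\in S$, and at $L$ otherwise. Each tail and head orders at the last of these periods that is not after its first demand. It orders again at the first root order among the two periods of its vertex, and so does the family node. This attains the bound for the family up to $O(n^{-2})$. The remaining leaf orders in each of its demand periods, at a total cost of $O(n^{-2})$. $\square$

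**Theorem 2** *The tree JRP with linear holding costs is APX-hard, even when the tree has three levels and all holding rates are equal.*

*Proof* Let $\mathrm{vc}$ be the size of a minimum vertex cover, so that $n/2\le\mathrm{vc}\le n$. By Lemma 9, $\mathrm{OPT}\le127n+12+\mathrm{vc}+O(1/n)$. Any set $S$ extends to a cover of size at most $|S|+\mathrm{unc}(S)$. So a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ gives a cover of size at most $\mathrm{vc}+O(\varepsilon n)+O(1/n)$. For large $n$, this is $(1+O(\varepsilon))\,\mathrm{vc}$. $\square$

## 5 Conclusion

Under linear holding costs, these results determine which of the three cases of Cheung et al. (2016) can be approximated arbitrarily well, unless P = NP. Their laminar case is solvable exactly, and the cardinality case has a PTAS. The tree case has a PTAS for any fixed number of internal nodes, but none in general.

The scheme is not practical. The exponent of its running time is bounded by $(k/\varepsilon)^{O(k)}\,2^{2^{O(1/\varepsilon)}}$, and it would be useful to reduce it. We also leave open whether the concavity of $\Phi$ can be dropped, and whether a PTAS exists when each item type contributes to several coordinates of $\Phi$, such as weight and volume.
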